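\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{definition}[theo]{Definition}
\numberwithin{equation}{section}
\def\e{\epsilon}
\def\cH{\mathcal H}
\def\dist{\operatorname{dist}}
\def\im{\operatorname{Im}}

\begin{document}

\title{The Exact Kolmogorov Widths of Step-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We answer two questions about the curve $\cH$ of step-functions
$\chi_{[0,t]}$ in $L^2([0,1])$, also known as the Wiener spiral:
1.~What is the exact value of its Kolmogorov $n$-width $W_n(\cH)$, and
which subspaces attain it? 2.~How does this value behave beyond the known
leading term $1/(\pi\sqrt n)$?

For every $n$ the optimal subspace turns out to be unique. We express the
width through the unique solution of an explicit system of $2n-2$ equations
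in hyperelliptic integrals. The case $n=1$ is due to Uskov.

We then prove that
$$W_n(\cH)^{-2}=\pi^2\bigl(n-\tfrac12\bigr)+4\ln2+o(1).$$
Both results come from an extremal problem for vibrating strings.
\end{abstract}

\maketitle

\section{Introduction}

Let $H_t=\chi_{[0,t]}$ and $\cH=\{H_t:\ 0\le t\le1\}\subset L^2([0,1])$, with
real scalars. The Kolmogorov $n$-width of $\cH$ is
$$W_n=W_n(\cH)=\inf_{\dim V=n}\ \max_{0\le t\le1}\dist(H_t,V),\qquad n\ge1,$$
where $V$ runs over linear subspaces. This paper is devoted to two problems:

1. To find $W_n$, and the optimal subspaces, for every $n$.

2. To find the second term in the asymptotics of $W_n$.

\medskip

Ettinger, Sarig and Yomdin \cite[Theorem 2.10]{ESY} proved that
\begin{equation}\label{esy}
\frac1{4\sqrt n}\le W_n\le\frac2{\pi\sqrt{n-1}},
\end{equation}
and deduced from this their limitations on linear compression and linear
acquisition. Sharper results exist in the literature on the Wiener spiral.
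Ismagilov \cite{Ism} bounded widths in a Hilbert space through the
eigenvalues of an averaged problem, and his approach gives the leading term
$W_n\sim1/(\pi\sqrt n)$. See also \cite{IU}, where complex embeddings of the
spiral are studied. Uskov \cite{Usk} computed the $1$-width. We do not know
of an earlier exact value for any $n\ge2$, or of an earlier second asymptotic
term. Step-functions are also a standard obstacle to linear model reduction
\cite{OR}, and they govern the widths of $W^1_1$ in $L^q$, $2<q<\infty$,
whose order was found by Malykhin \cite{Mal}.

\medskip

Our results are the following.

\medskip

1. For each $n$ there is {\it exactly one optimal subspace}. It is spanned by
the derivatives of the first $n$ modes of a certain string. Its error equals
$W_n$ for every position $t\in[2W_n^2,1]$ of the jump (Section 2).

\medskip

2. The width $W_n$ is given by {\it an explicit formula in the unique
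solution of a system of $2n-2$ equations}. The same solution determines the
optimal subspace (Theorem \ref{th:exact}).

\medskip

3. As $n\to\infty$,
$$W_n=\frac1{\sqrt{\pi^2(n-\frac12)+4\ln2+o(1)}},$$
and $W_n\le(\pi^2(n-1)+4\ln2)^{-1/2}$ for all $n$ (Theorem \ref{th:asym}).

\medskip

Several of our tools are borrowed. The averaged lower bound is Ismagilov's.
That a spectral gap makes such a bound exact is a known principle; see
\cite{XYW} for a recent finite-dimensional instance. An integrable equation
also appears in the optimization of a sum of two eigenvalues in \cite{MTXZ}.
The first integral in Section 3 is a variant of the classical one for
geodesics on quadrics \cite{Mos,Kno}. The passage between a Pell equation and
periods of Abelian integrals goes back to Abel, Chebyshev and Akhiezer (see
\cite{SY}). Section 4 uses Stieltjes' continued fractions (see \cite{KK}) and
sum rules of Szeg\H o type, in the spirit of \cite{KS,BD}.

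\section{Step-functions and vibrating strings}

It is convenient to let the length of the interval vary. Put
$\cH_D=\{H_t:\ 0\le t\le D\}\subset L^2([0,D])$. By scaling,
$W_n(\cH_D)^2=DW_n^2$. For an $n$-dimensional subspace $V$ let
$h_V(t)=\dist(H_t,V)^2$. If $u_1',\dots,u_n'$ is an orthonormal basis of $V$
and $u_k(0)=0$, then
$$h_V(t)=t-|u(t)|^2,\qquad u=(u_1,\dots,u_n).$$

\subsection{The averaged error}

\begin{definition}
A string of length $D$ is a finite positive measure $\mu$ on $[0,D]$. We
denote by $\lambda_1\ge\lambda_2\ge\dots$ the eigenvalues of the trace class
operator $K_\mu v=\int(v,H_t)H_t\,d\mu(t)$, and put
$\tau_n(\mu)=\sum_{k>n}\lambda_k$.
\end{definition}

To explain the name, let $\psi(t)=\int_0^tv$. Then
$(K_\mu v)(x)=\int_{[x,D]}\psi\,d\mu$, so the equation $zK_\mu v=v$ reads
\begin{equation}\label{string}
\psi''=-z\psi\mu,\qquad\psi(0)=0,\qquad\psi'(D+)=0.
\end{equation}
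At an atom of mass $m$ the derivative jumps by $-zm\psi$. Thus the
eigenvalues $z$ of (\ref{string}) are the reciprocals of the positive
$\lambda_k$. They are simple, since a solution is determined by its Cauchy
data.

By Ky Fan's principle,
\begin{equation}\label{fan}
\tau_n(\mu)=\min_{\dim V=n}\int h_V\,d\mu\ \le\ \mu([0,D])\,DW_n^2 .
\end{equation}
If $\tau_n(\mu)>0$, then $\lambda_n>\lambda_{n+1}$ by simplicity. In this
case the only minimizer is the span $V(\mu)$ of the first $n$ eigenvectors of
$K_\mu$.

\begin{proposition}\label{pr:dual}
The maximum of $\tau_n(\mu)$ over probability measures on $[0,D]$ is attained
and equals $DW_n^2$. If $\mu$ is a maximizer, then $V=V(\mu)$ is the only
optimal subspace for $\cH_D$, and $h_V=DW_n^2$ on the support of $\mu$.
\end{proposition}

\begin{proof}
By (\ref{fan}), $\tau_n$ is weak-$*$ upper semicontinuous. So it attains its
maximum $c$ at some $\mu$, and $0<c\le DW_n^2$. Fix $t$, and put
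$\mu_\e=(1-\e)\mu+\e\delta_t$ and $V_\e=V(\mu_\e)$. Then
$$c\ge\int h_{V_\e}\,d\mu_\e\ge(1-\e)c+\e h_{V_\e}(t),$$
so $h_{V_\e}(t)\le c$. Since $\lambda_n>\lambda_{n+1}$, the projection onto
$V_\e$ tends to the projection onto $V$ as $\e\to0$. Hence $h_V\le c$
everywhere. It follows that $c=DW_n^2$, that $V$ is optimal, and that $h_V=c$
on the support. Any optimal $V'$ satisfies $\int h_{V'}d\mu\le c$, and
therefore $V'=V(\mu)$.
\end{proof}

\subsection{The extremal string}

Now take $D=W_n^{-2}$, so that the width of $\cH_D$ is one. Let $\mu$ be a
maximizer, and let $a_1<\dots<a_n$ be the first eigenvalues of
(\ref{string}). We multiply $\mu$ by a constant to get $a_1=1$. Normalize the
eigenfunctions $u_k$ by $\int_0^Du_k'^2=1$ and $u_k'(0)>0$, and put
$$\Lambda=\operatorname{diag}(a_1,\dots,a_n),\qquad
p(t)=(\Lambda u(t),u(t)).$$

\begin{proposition}\label{pr:shape}
We have $D>2$, and there is a unit vector $y$ with positive coordinates such
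that
\begin{equation}\label{ode}
u(t)=\tfrac t2\,y\quad(t\le2),\qquad
u''=-\rho\Lambda u,\quad\rho=\frac{|u'|^2}{p}\quad(t>2)
\end{equation}
on $[0,D)$, with $u'$ continuous at $2$. Moreover,
$\mu=\rho\,dt|_{[2,D]}+m\delta_D$, where
\begin{equation}\label{end}
u'(D-)=m\Lambda u(D).
\end{equation}
\end{proposition}

\begin{proof}
The function $h=t-|u|^2$ is at most $1$ and equals $1$ on the support of
$\mu$. In the sense of measures, $h''=2p\mu-2|u'|^2dt$.

On a gap between two points of the support, $h$ would be concave, and hence
equal to $1$. Then $h''=0$ would give $u'=0$ and $h'=1$, which is absurd. So
the support is an interval $[\alpha,\beta]$. If $\beta<D$, then $u'=0$ on
$(\beta,D)$ and $h(D)>1$. Thus $\beta=D$. Also $\alpha>0$ because $h(0)=0$,
and $\alpha<D$ because $\tau_n(\mu)>0$.

We have $h'(\alpha-)\ge0=h'(\alpha+)$, while the jump of $h'$ at $\alpha$ is
$2p(\alpha)\mu(\{\alpha\})$, with $p(\alpha)>0$. Hence $\mu(\{\alpha\})=0$
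and $h'(\alpha)=0$. On $[0,\alpha]$ we have $h=t-t^2|u'(0)|^2$. Together with
$h(\alpha)=1$ this gives $\alpha=2$ and $|u'(0)|=\frac12$. On $(2,D)$ the
equality $h''=0$ gives $\mu=\rho\,dt$. Finally, (\ref{end}) is the condition
$u'(D+)=0$.
\end{proof}

\section{The exact value of the $n$-width}

Consider $2n-2$ unknowns
\begin{equation}\label{order}
1=a_1<b_1<a_2<\dots<b_{n-1}<a_n
\end{equation}
and the polynomials
$$A(z)=\prod_{k=1}^n\Bigl(1-\frac z{a_k}\Bigr),\qquad
B(z)=\prod_{k=1}^{n-1}\Bigl(1-\frac z{b_k}\Bigr),\qquad Q=A-2zA'.$$
We call $(a_k,b_k)$ the bands and $(b_k,a_{k+1})$ the gaps. The product $AB$
is negative on the bands and positive on the gaps. Our system consists of the
equations
\begin{equation}\label{sys}
\int_{a_k}^{b_k}\frac{Q\,dz}{z\sqrt{-AB}}=(-1)^{k-1}2\pi,\qquad
\int_{b_k}^{a_{k+1}}\frac{Q\,dz}{z\sqrt{AB}}=0
\end{equation}
for $k=1,\dots,n-1$. The partial fraction expansion
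\begin{equation}\label{R}
R(z):=\frac{B(z)}{A(z)}=\sum_{k=1}^n\frac{a_ky_k^2}{a_k-z}
\end{equation}
gives, for fixed $a_k$, a bijection between the interlacing numbers $b_k$ and
the unit vectors $y$ with positive coordinates.

\begin{theo}\label{th:exact}
For each $n\ge1$ the system (\ref{sys}) has exactly one solution satisfying
(\ref{order}). For this solution,
\begin{equation}\label{main}
W_n^{-2}=1+\frac14\Bigl(\sum_{k=1}^n\frac1{a_k}-\sum_{k=1}^{n-1}\frac1{b_k}\Bigr)
\exp\int_0^1\Bigl(\frac{Q}{\sqrt{AB}}-1\Bigr)\frac{dz}z .
\end{equation}
The unique optimal subspace of $L^2([0,1])$ is spanned by the functions
$u_k'(x/W_n^2)$, where $u$ solves (\ref{ode}) with $y$ given by (\ref{R}).
\end{theo}

For $n=1$ there are no equations, and $A=1-z$, $B=1$, $Q=1+z$. The integral
in (\ref{main}) is $2+2\ln2$, so $W_1=(1+e^2)^{-1/2}$. This is the case
treated in \cite{Usk}. For $n=2$ the integrals are elliptic.

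The proof occupies the rest of this section.

\subsection{A first integral}

Take arbitrary numbers (\ref{order}), and define $y$ by (\ref{R}) and $u$ by
(\ref{ode}). For $t\ge2$, differentiation gives $(|u|^2)''=0$ and
$(p|u'|^2)'=0$. Hence
\begin{equation}\label{sphere}
|u|^2=t-1,\qquad p|u'|^2=\tfrac14p(2),\qquad t-1\le p\le a_n(t-1).
\end{equation}
In particular, $u$ exists and $\rho>0$ for all $t>2$. Put $\rho=0$ on
$[0,2]$, and for $t\ge2$ let
$$G(t,z)=\sum_{k=1}^n\frac{a_ku_k(t)^2}{a_k-z},\qquad
G_t=\frac{\partial G}{\partial t}.$$
Note that $G=G_t=R$ at $t=2$.

In the closed upper half-plane let $s=\sqrt{AB}$ and $\zeta=\sqrt{-z}$ be the
branches which are positive for $z<0$. Put $w=s/A$, so that $w^2=R$. Below,
``large $z$" refers to this half-plane, with $t$ in a bounded interval. For
large $z$ we have $G=-p(t)/z+O(z^{-2})\ne0$, $G_t=O(1/z)$ and
$w\sim\sqrt{p(2)}/\zeta$. So we can define
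\begin{equation}\label{vartheta}
\vartheta(t,z)=\frac w2\int_2^t\frac{dx}{G(x,z)}
=\zeta\,\frac{\sqrt{p(2)}}2\int_2^t\frac{dx}{p(x)}+O(1/\zeta).
\end{equation}
This is a convergent Laurent series in $\zeta$.

\begin{lemma}\label{le:int}
Let $\psi''=-z\rho\psi$ on $[0,\infty)$. Then the quantity
$$q=\sum_{k=1}^n\frac{a_k}{a_k-z}(u_k\psi'-u_k'\psi)^2-|u'|^2\psi^2$$
does not depend on $t\ge2$, and
\begin{equation}\label{q}
4q=R\psi(0)^2-\psi(2)^2,\qquad 4Gq=(2G\psi'-G_t\psi)^2-R\psi^2.
\end{equation}
For large $z$ and $t\ge2$,
\begin{equation}\label{sol}
\begin{split}
\psi&=\sqrt{G/R}\,\bigl(\psi(2)\cosh\vartheta-w\psi(0)\sinh\vartheta\bigr),\\
2G\psi'-G_t\psi&=w\sqrt{G/R}\,
\bigl(\psi(2)\sinh\vartheta-w\psi(0)\cosh\vartheta\bigr).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
We have $(u_k\psi'-u_k'\psi)'=(a_k-z)\rho u_k\psi$ and
$(|u'|^2)'=-2\rho(\Lambda u,u')$. Therefore
$q'=2\psi\psi'(\rho p-|u'|^2)=0$. At $t=2$ we have $u=y$, $u'=y/2$ and
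$\psi-2\psi'=\psi(0)$, which gives the first identity in (\ref{q}).

At each $t$, $q$ is a quadratic form $G\psi'^2-G_t\psi\psi'+(\dots)\psi^2$ in
the Cauchy data. These data evolve by matrices of determinant one, so the
discriminant of the form is constant. At $t=2$ it equals $R^2-R(R-1)=R$.
Completing the square gives the second identity.

Let $\psi_\pm$ be the solutions with $\psi_\pm(2)=1$ and
$\psi_\pm(0)=\mp1/w$. They have $q=0$. By (\ref{q}) they cannot vanish for
$t\ge2$, since the derivative would vanish as well. By continuity,
$2G\psi_\pm'-G_t\psi_\pm=\pm w\psi_\pm$. Hence
$\psi_\pm=\sqrt{G/R}\,e^{\pm\vartheta}$, and (\ref{sol}) follows by
linearity.
\end{proof}

\subsection{A Pell equation}

Suppose now that (\ref{end}) holds for some $D>2$ and some real $m$. Taking
the scalar product with $2u(D)$ and using (\ref{sphere}), we get $2mp(D)=1$.
So $m>0$, and $\mu=\rho\,dt|_{[2,D]}+m\delta_D$ is a string. Let $\eta(t,z)$
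be the solution of $\eta''=-z\rho\eta$ with
\begin{equation}\label{eta}
\eta(D,z)=1,\qquad\eta'(D,z)=mz,
\end{equation}
and put $X(z)=\eta(2,z)$, $Y(z)=\eta(0,z)$. These are real entire functions
with $X(0)=Y(0)=1$. The zeros of $Y$ are the eigenvalues of (\ref{string}).
They include the $a_k$, so $Z=Y/A$ is entire.

\begin{lemma}\label{le:pell}
In this situation
\begin{gather}
X^2-ABZ^2=2mz,\qquad R'(0)=2m(D-1),\label{pell}\\
\int_0^Du_k'^2\,dt=\frac{B(a_k)Z(a_k)}{2X(a_k)},\qquad k=1,\dots,n,\label{norm}\\
\frac{X+sZ}{X-sZ}=\frac{w+1}{w-1}\,e^{2\vartheta(D,z)}
\quad\text{for large }z.\label{ratio}
\end{gather}
\end{lemma}

\begin{proof}
At $t=D$ we have $u_k\eta'-u_k'\eta=m(z-a_k)u_k$. Hence, for $\psi=\eta$ and
$t=D$,
$$q=-m^2p(D)z=-\tfrac12mz,\qquad 2G\eta'-G_t\eta=-2mp(D)=-1.$$
Now (\ref{q}) gives $X^2-RY^2=2mz$ and $R=1+2mzG(D,z)$. Since $G(D,0)=D-1$,
this proves (\ref{pell}). From (\ref{sol}) at $t=D$ we get
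$\sqrt{G/R}\,(X\pm wY)e^{\mp\vartheta}=1\pm1/w$, which implies
(\ref{ratio}).

Green's identity gives $(z-a_k)\int\eta u_k\,d\mu=-\frac12y_kY(z)$. At
$z=a_k$ we have $\eta=X(a_k)u_k/y_k$. Therefore
$$\int_0^Du_k'^2\,dt=a_k\int u_k^2\,d\mu
=-\frac{a_ky_k^2Y'(a_k)}{2X(a_k)}=\lim_{z\to a_k}\frac{RY}{2X},$$
and this is (\ref{norm}).
\end{proof}

\begin{lemma}\label{le:zeros}
If the gap equations in (\ref{sys}) hold, then $Q$ has one simple zero in
each gap and no other zeros in $[0,\infty)$. Its sign on $[a_k,b_k]$ is
$(-1)^{k-1}$.
\end{lemma}

\begin{proof}
Each of the $n-1$ gaps contains a zero. There is also a negative zero,
because $Q(0)=1$ and $Q\sim(1-2n)A<0$ at $-\infty$. Since $\deg Q=n$, these
are all the zeros.
\end{proof}

\subsection{From the extremal string to the system}

\begin{proposition}\label{pr:nec}
The numbers $a_k,b_k$ obtained from Proposition \ref{pr:shape} and (\ref{R})
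satisfy (\ref{sys}) and (\ref{main}).
\end{proposition}

\begin{proof}
Consider the entire function
$$\widetilde Q=\frac1m\Bigl(AB(X'Z-XZ')-\frac12(AB)'XZ\Bigr).$$
By (\ref{pell}),
\begin{equation}\label{dlog}
\frac d{dz}\ln\frac{X+sZ}{X-sZ}=-\frac{\widetilde Q}{zs}.
\end{equation}
By (\ref{ratio}) and (\ref{vartheta}), the left side is $O(|z|^{-1/2})$ for
large $z$. Thus $\widetilde Q=O(|z|^n)$ in the upper half-plane, and by
symmetry everywhere. So $\widetilde Q$ is a polynomial of degree at most $n$.

Differentiating the Pell equation at $0$ gives $\widetilde Q(0)=1$. The
functions $u_k'$ have norm one, so $BZ=2X$ at $a_k$ by (\ref{norm}). Hence
$$\widetilde Q(a_k)=-\frac1mA'(a_k)X(a_k)^2=-2a_kA'(a_k).$$
Thus $\widetilde Q$ and $Q$ agree at $n+1$ points, and $\widetilde Q=Q$.

On a closed gap $s$ is real, and $(X+sZ)/(X-sZ)$ is positive by (\ref{pell}).
This ratio equals $1$ at both ends. Integrating (\ref{dlog}), we obtain the
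gap equations.

On a closed band $s$ is imaginary, and $X+sZ\ne0$ by (\ref{pell}). This
function is real at the ends of the band. It is not real inside, because the
string has no eigenvalues between $a_k$ and $a_{k+1}$. So its argument
changes by $0$ or $\pm\pi$. By (\ref{dlog}) the band integral in (\ref{sys})
is $0$ or $\pm2\pi$, and by Lemma \ref{le:zeros} it is $(-1)^{k-1}2\pi$.

Finally, for $0<z<1$, (\ref{dlog}) and (\ref{pell}) give
$$(X+sZ)^2=2m\exp\int_z^1\Bigl(\frac{Q(x)}{s(x)}-1\Bigr)\frac{dx}x .$$
The left side tends to $4$ as $z\to0$. Substituting the resulting value of
$m$ into $W_n^{-2}=D=1+R'(0)/(2m)$, we get (\ref{main}).
\end{proof}

\subsection{From the system to the extremal string}

\begin{proposition}\label{pr:suf}
Let $a_k,b_k$ be any solution of (\ref{order}), (\ref{sys}), and let $u$ be
defined by (\ref{R}), (\ref{ode}). Then $u_1',\dots,u_n'$ is an orthonormal
basis of the optimal subspace for $\cH_D$, $D=W_n^{-2}$.
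\end{proposition}

\begin{proof}
{\it Step 1: construction of $X$ and $Z$.} In the closed upper half-plane,
for $z\ne0$, put
$$\Theta(z)=-\int_1^z\frac{Q(x)\,dx}{2xs(x)},\qquad
X=C\sqrt z\cosh\Theta,\qquad Z=C\sqrt z\,\frac{\sinh\Theta}s .$$
By (\ref{sys}), $\Theta\in\pi i\mathbb Z$ at all the points $a_k,b_k$. Hence
$\Theta$ is imaginary on the bands and on $(a_n,\infty)$, while
$\im\Theta\in\pi\mathbb Z$ on the gaps and on $(0,1)$. Near $0$ the function
$\Theta+\frac12\ln z$ is holomorphic and real on the real axis. So
$\im\Theta=-\pi/2$ for $z<0$, and we can fix $C>0$ so that $X(0)=Z(0)=1$.
It follows that $X$ and $Z$ are real on the real axis and bounded near the
points $0,a_k,b_k$. By reflection they extend to entire functions.

\smallskip

{\it Step 2: the right end of the string.} For large $z$ we have
$\Theta=(2n-1)\zeta/\sqrt{p(2)}+O(1)$. By (\ref{sphere}),
$\int_2^\infty dt/p=\infty$. So (\ref{vartheta}) shows that there is a number
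$D>2$ with $\Theta-\vartheta(D,z)=O(1)$. We shall see that $D=W_n^{-2}$.

Let $\eta$ solve $\eta''=-z\rho\eta$ with $\eta(0)=AZ$ and $\eta(2)=X$. By
(\ref{sol}), at $t=D$ we have
$$\eta=C\sqrt z\sqrt{G/R}\,\cosh(\Theta-\vartheta)=O(|z|^{1/2}),\qquad
2G\eta'-G_t\eta=O(1).$$
In particular $\eta'(D,z)=O(|z|)$. The functions $\eta(D,z)$ and $\eta'(D,z)$
are real entire, and $\eta(t,0)\equiv1$. By Liouville's theorem, (\ref{eta})
holds with some real $m$. At $z=a_k$ the solution $\eta$ vanishes at $t=0$,
so it is a nonzero multiple of $u_k$. This proves (\ref{end}). We are now in
the situation of Section 3.2, with the same $X$ and $Z$.

\smallskip

{\it Step 3: the eigenfunctions.} As $z\to a_k$, both $\Theta'$ and $(2/w)'$
are equivalent to $A'(a_k)/s$. Hence $\tanh\Theta\sim2/w$, and
$BZ/(2X)=\frac w2\tanh\Theta\to1$. By (\ref{norm}), the eigenvectors $u_k'$
of $K_\mu$ are orthonormal.

Next, $Z$ has no zeros in $(0,a_n]$. For the points $a_k$ this was just
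shown, and elsewhere we use Lemma \ref{le:zeros}. On $(0,1)$ we have
$\Theta>0$. On a band, $\Theta/i$ moves strictly monotonically between
consecutive multiples of $\pi$. On a gap, $\operatorname{Re}\Theta$ vanishes
at the ends and has only one critical point, so it does not vanish inside.
Finally, $Z(b_k)\ne0$ because $Q(b_k)\ne0$. So $a_1,\dots,a_n$ are the
{\it first} $n$ eigenvalues of the string, and the $u_k'$ span $V=V(\mu)$.

\smallskip

{\it Step 4: optimality.} We have $h_V=t-t^2/4\le1$ on $[0,2]$, and $h_V=1$
on $[2,D]$ by (\ref{sphere}). Thus (\ref{fan}) gives
$$1=\frac{\tau_n(\mu)}{\mu([0,D])}\le DW_n^2\le\max h_V=1 .$$
Hence $D=W_n^{-2}$, and $V$ is optimal.
\end{proof}

\subsection{Uniqueness}

Let $V$ be the optimal subspace for $\cH_D$, $D=W_n^{-2}$, and let $U(t)$ be
the projection of $H_t$ onto $V$. The vectors $U(t)$, $2<t<D$, span $V$.
Indeed, $U(t)=\frac t2U(2)$ for $t\le2$, so a vector of $V$ orthogonal to
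them is orthogonal to every $H_t$.

By Proposition \ref{pr:suf}, each solution of (\ref{order}), (\ref{sys})
defines an operator $\Lambda$ on $V$, with $\Lambda u_k'=a_ku_k'$, such that
$$U''=-\rho\Lambda U\ \text{ on }(2,D),\qquad
R(z)=\bigl(\Lambda(\Lambda-z)^{-1}U(2),U(2)\bigr).$$
For two solutions we get $\rho\Lambda U=\tilde\rho\tilde\Lambda U$, with
$U\neq0$. The continuous function $\tilde\rho/\rho$ then takes its values
among the eigenvalues of $\tilde\Lambda^{-1}\Lambda$, so it is a constant
$c$. Hence $\Lambda=c\tilde\Lambda$. Both operators have least eigenvalue
$1$, so $c=1$ and $R=\tilde R$. The two solutions coincide. Together with
Propositions \ref{pr:dual}, \ref{pr:nec} and \ref{pr:suf}, this proves
Theorem \ref{th:exact}. \qed

\section{The second asymptotic term}

\begin{theo}\label{th:asym}
As $n\to\infty$,
$$W_n^{-2}=\pi^2\bigl(n-\tfrac12\bigr)+4\ln2+o(1).$$
Moreover, $W_n^{-2}\ge\pi^2(n-1)+4\ln2$ for every $n\ge1$.
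\end{theo}

The proof uses only Section 2.1. For a string of length $L$ and total mass
$M$ put
\begin{equation}\label{F}
F=\pi\sum_k\min(\lambda_k,1)-L-M .
\end{equation}
We shall show that on a long string each of the two ends can contribute to
$F$ a certain constant $\kappa$, and asymptotically no more.

\subsection{Chains}

\begin{definition}
A chain $S$ is a finite sequence of links, each of which is either a
weightless segment or a point mass. The dual chain $S^*$ is obtained by
reversing the order and interchanging segments with masses of the same size.
\end{definition}

Thus a chain is a string with finitely many atoms. We parametrize it by
$\xi\in[0,L+M]$, each link taking an interval of its own size. Starting from
$(f,g)=(0,1)$, we solve
\begin{equation}\label{chain}
\frac d{d\xi}(f,g)=
\begin{cases}(\omega g,\,0)&\text{on segments},\\
(0,\,-\omega f)&\text{on masses}.\end{cases}
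\end{equation}
This is the string equation with $z=\omega^2$, $f=\omega\psi$, $g=\psi'$. The
final values $f,g$ are real polynomials in $\omega$, respectively odd and
even. Put
$$E=g-if=1-iL\omega+O(\omega^2),\qquad r=\frac{g+if}{g-if}.$$
The $\xi$-derivative of $\im(f\bar g)$ is $|g|^2\im\omega$ or
$|f|^2\im\omega$, and $(f,g)$ never vanishes. So $E\ne0$ and $|r|\le1$ for
$\im\omega\ge0$. On the real axis we write
$$E(x)=v(x)^{-1/2}e^{-i\theta(x)},\qquad r(x)=e^{2i\theta(x)},\qquad\theta(0)=0.$$
Here $v>0$ is even and $\theta$ is odd. Since the zeros of $E$ lie in the
lower half-plane, $\theta$ is strictly increasing unless $E\equiv1$.

We use the notation
\begin{gather*}
\langle\varphi\rangle=\frac2\pi\int_0^\infty\varphi(x)\frac{dx}{x^2},\qquad
\gamma(x)=\frac1{2x}\ln\Bigl|\frac{1+x}{1-x}\Bigr|,\qquad
\beta_y(x)=\frac{y^2}{x^2+y^2},\\
J(S)=2\int_1^\infty\theta(x)\frac{dx}{x^3}-L-M,\qquad
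\Delta_y(S)=L+M-\frac2y\ln E(iy),
\end{gather*}
where $y>0$.

\begin{lemma}\label{le:sum}
For every chain,
\begin{gather*}
J(S)=L-M+\langle\gamma\ln v\rangle,\qquad
\Delta_y(S)=M-L-\langle\beta_y\ln v\rangle,\\
L-M\le\langle1-v\rangle .
\end{gather*}
The last inequality is an equality if the first link is a segment.
\end{lemma}

\begin{proof}
In the upper half-plane consider the function
$\frac1{2\omega^3}\ln\frac{1+\omega}{1-\omega}\,\ln E(\omega)$, with both
logarithms vanishing at $0$. It is $o(1/|\omega|)$ at infinity and has a
simple pole at $0$ with residue $-iL$. So its principal value integral over
$\mathbb R$ is $\pi L$. The imaginary part of $\ln\frac{1+x}{1-x}$ is $0$ for
$|x|<1$ and $\pi$ for $|x|>1$. Taking real parts, we get
$$-\int_0^\infty\gamma\ln v\,\frac{dx}{x^2}
+\pi\int_1^\infty\theta\,\frac{dx}{x^3}=\pi L,$$
which is the formula for $J$.

Poisson's formula gives
$\frac1y\ln E(iy)=-\frac1\pi\int_0^\infty\frac{\ln v}{x^2+y^2}dx$. As $y\to0$
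this becomes $L=-\frac12\langle\ln v\rangle$. Subtracting, we get the formula
for $\Delta_y$.

Let the first link be a segment, and merge adjacent links of the same type.
Then $\deg E$ is the number of links. Let $(\tilde f,\tilde g)$ solve
(\ref{chain}) starting from $(1,0)$. The rational function
$\varphi=(\tilde f+i\tilde g)/E$ is bounded in the upper half-plane, and
$\varphi=1+i(L-M)\omega+O(\omega^2)$. Its real part on $\mathbb R$ is $v$,
because $\tilde fg-\tilde gf=1$. Integrating $(\varphi-1)/\omega^2$ as above,
we obtain $\langle v-1\rangle=M-L$. This also holds for the empty chain.
Finally, masses placed before the first segment increase $M$ and do not
change $E$.
\end{proof}

\subsection{The contribution of one end}

For $c,v>0$ we have
\begin{equation}\label{young}
c\ln v-v+1\le\Phi(c):=c\ln c-c+1,
\end{equation}
with equality at $v=c$. Put $\kappa=\langle\Phi(\gamma)\rangle$.

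\begin{proposition}\label{pr:end}
$\displaystyle\sup_SJ(S)=\kappa=\frac\pi4-\frac{2\ln2}\pi$.
\end{proposition}

\begin{proof}
Write $\mathcal J(v)=\langle\gamma\ln v-v+1\rangle$. By Lemma \ref{le:sum}
and (\ref{young}), $J(S)\le\mathcal J(v)\le\kappa$. It remains to prove
sharpness and to compute $\kappa$.

\smallskip

{\it Step 1.} Let $P$ be a nonconstant even polynomial, positive on
$\mathbb R$, with $P(0)=1$. We claim that $\mathcal J(1/P)=J(S)$ for some
chain. Write $P=|E|^2$ on $\mathbb R$, where $E=g-if$ has its zeros in the
lower half-plane and $E(0)=1$. Then $f$ is odd, $g$ is even, they are
coprime, and $f/g$ maps the upper half-plane into itself.

Now apply Stieltjes' algorithm. If $\deg f>\deg g$, then $f/g\sim l\omega$ at
infinity with $l>0$, and we replace $f$ by $f-l\omega g$. Otherwise
$-g/f\sim m\omega$ with $m>0$, and we replace $g$ by $g+m\omega f$. Each step
lowers the degree and preserves the listed properties, until we reach
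$(f,g)=(0,1)$. Reading the steps backwards, we get a chain which starts with
a segment and has $v=1/P$. The claim follows from Lemma \ref{le:sum}.

\smallskip

{\it Step 2.} We show that $\mathcal J(1/P)$ can be arbitrarily close to
$\kappa$. Let $v_0=\gamma^\varphi$, where $0\le\varphi\le1$ is continuous
with compact support in $(0,\infty)\setminus\{1\}$. We have
$0\le\gamma\ln v_0-v_0+1\le\Phi(\gamma)$. So, by dominated convergence,
$\varphi$ can be chosen with $\mathcal J(v_0)$ as close to $\kappa$ as we
wish.

Fix $0<\delta<\min(1/v_0)$, and put $P_\Psi=\delta+(1-\delta)\Psi^2$. Then
$1/v_0=P_{\Psi_0}$, where $\Psi_0$ is continuous and equals $1$ near $0$ and
near $\infty$. Apply the Weierstrass theorem to $(\Psi_0-1)/(1-e^{-x^2})$ in
the variable $e^{-x^2}$. For any $\e>0$ it gives a polynomial $\Psi$ in
$e^{-x^2}$ with $|\Psi-\Psi_0|\le\e\min(1,x^2)$. Both $\ln P_\Psi$ and
$1/P_\Psi$ are Lipschitz functions of $\Psi$. Hence
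$\mathcal J(1/P_\Psi)=\mathcal J(v_0)+O(\e)$.

The Taylor polynomials $\Psi_j$ of $\Psi$ are even, and
$|\Psi_j-1|\le C(e^{Cx^2}-1)$ uniformly in $j$. Therefore
$$|\ln P_{\Psi_j}|\le C'x^2,\qquad|1/P_{\Psi_j}-1|\le C'\min(1,x^2).$$
Since $\gamma\in L^1(0,\infty)$, dominated convergence gives
$\mathcal J(1/P_{\Psi_j})\to\mathcal J(1/P_\Psi)$.

\smallskip

{\it Step 3.} To compute $\kappa$, substitute $y=1/x$ and put
$\sigma=\frac12\ln|\frac{1+y}{1-y}|$. Then $\gamma=y\sigma$ and
$\frac\pi2\kappa=\int_0^\infty\Phi(\gamma)dy$. The function
$\Gamma=\frac12((y^2-1)\sigma+y)$ is the primitive of $\gamma$ vanishing at
$0$, and $\Gamma=y+O(1/y)$ at infinity. In particular,
$\int_0^\infty(1-\gamma)dy=0$. Using $\sigma'=1/(1-y^2)$, we find
$$\gamma\ln\gamma=(\Gamma\ln\gamma)'+\frac\sigma{2y}-\frac\gamma2
-\frac{y\sigma'}{2\sigma}.$$
Integrate over $(0,\tanh T)\cup(\coth T,\coth\e)$, and let first $T\to\infty$
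and then $\e\to0$. The first term contributes $o(1)$, since its boundary
values at $\tanh T$ and $\coth T$ cancel in the limit. The second gives
$\pi^2/8+o(1)$, and the third gives $-1/(2\e)+o(1)$. In the fourth we have
$y=\tanh\sigma$ or $y=\coth\sigma$, so it gives
$\int_\e^\infty\frac{d\sigma}{\sigma\sinh2\sigma}+o(1)$. Thus
$$\frac\pi2\kappa=\frac{\pi^2}8
-\int_0^\infty\Bigl(\frac1t-\frac1{\sinh t}\Bigr)\frac{dt}t
=\frac{\pi^2}8-\ln2 .$$
The last integral is evaluated termwise from the expansion
$\frac1t-\frac1{\sinh t}=2t\sum_{k\ge1}\frac{(-1)^{k-1}}{t^2+\pi^2k^2}$.
\end{proof}

\subsection{Cutting a long string}

Cut a chain $S$ at any value of $\xi$, possibly inside a link. Let $S_1$ be
the left part and $S_2$ the dual of the right part. We mark the corresponding
functions by the indices $1$ and $2$. By (\ref{chain}), $g_1g_2-f_1f_2$ does
not depend on the cut, so it equals the final value $g$ for $S$. Its positive
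zeros are the numbers $\lambda_k^{-1/2}$. On the real axis it equals
$|E_1E_2|\cos(\theta_1+\theta_2)$. So the number $\nu(x)$ of these zeros in
$(0,x]$ satisfies, for almost all $x>0$,
$$\pi\nu=\theta_1+\theta_2-\arg(1+r_1r_2),\qquad
|\arg(1+r_1r_2)|\le\frac\pi2 .$$
Since $\sum\min(\lambda_k,1)=2\int_1^\infty\nu(x)x^{-3}dx$, we obtain
\begin{equation}\label{cut}
F(S)=J(S_1)+J(S_2)+\mathcal C,\qquad
\mathcal C=-2\int_1^\infty\arg(1+r_1r_2)\frac{dx}{x^3}.
\end{equation}

\begin{lemma}\label{le:C}
We always have $|\mathcal C|\le\pi/2$. If, along a sequence, $r_1r_2\to0$
pointwise in the open upper half-plane, then $\mathcal C\to0$.
\end{lemma}

\begin{proof}
The first statement is clear. The functions $\arg(1+r_1r_2)$ are harmonic and
uniformly bounded in the half-plane, so they are the Poisson integrals of
their boundary values. Any weak-$*$ limit point of these boundary values in
$L^\infty(\mathbb R)$ has zero Poisson integral, and therefore vanishes.
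\end{proof}

\begin{proposition}\label{pr:long}
For every chain, $F(S)\le2\kappa+\pi/2$. Along any sequence of chains with
$L+M\to\infty$, we have $\limsup F(S)\le2\kappa$.
\end{proposition}

\begin{proof}
The first statement follows from (\ref{cut}) and Proposition \ref{pr:end}.
For the second we may assume $F(S)\ge0$, and we look for a cut with small
$r_1$.

The trivial cut $S_1=S$ gives $J(S)\ge-\pi/2$. Let $\frac12\le y\le1$. Then
$\beta_y\le\min(1,x^{-2})\le\gamma$, so
$\gamma\le2\gamma-\beta_y\le2\gamma$. Also $2\gamma-\beta_y=1+O(x^2)$ near
$0$, uniformly in $y$. By Lemma \ref{le:sum} and (\ref{young}),
$$2J(S)+\Delta_y(S)\le\langle\Phi(2\gamma-\beta_y)\rangle\le C$$
with an absolute constant $C$. Hence $\Delta_y(S)\le C+\pi$.

At $\omega=iy$ the solution of (\ref{chain}) has $g\ge1$ and $f=i\alpha$ with
$\alpha\ge0$. The cut at $\xi$ has $r_1=(g-\alpha)/(g+\alpha)$. On both types
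of links,
$$\frac d{d\xi}\ln(\alpha^2+g^2)=\frac{2y\alpha g}{\alpha^2+g^2}
=y\,\frac{1-r_1^2}{1+r_1^2}\le y(1-r_1^2).$$
At the right end, $\alpha^2+g^2\ge\frac12E(iy)^2$. Integrating, we get
$$\int_0^{L+M}r_1(iy)^2\,d\xi\le\Delta_y(S)+\frac{\ln2}y\le C'.$$
So there is a cut for which $\int_{1/2}^1r_1(iy)^2dy\le C'/(L+M)$. For these
cuts, every locally uniform limit of the functions $r_1$ vanishes on
$[i/2,i]$, and hence identically. By Montel's theorem $r_1\to0$ in the upper
half-plane. Now apply (\ref{cut}), Lemma \ref{le:C} and Proposition
\ref{pr:end}.
\end{proof}

\subsection{Proof of Theorem \ref{th:asym}}

Note that $2\pi\kappa=\pi^2/2-4\ln2$.

We first bound $W_n^{-2}$ from below. The functions $h_V$ are equicontinuous.
So, by Proposition \ref{pr:dual}, $W_n^2$ is the supremum of
$\tau=\tau_n(\mu)$ over finitely supported probability measures on $[0,1]$.
Take such a measure with $\tau>0$, and multiply both its length and its mass
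by $\ell=\lambda_n^{-1/2}$. All the $\lambda_k$ are multiplied by $\ell^2$,
so the resulting chain has $F=\pi(n+\ell^2\tau)-2\ell$. Hence
\begin{equation}\label{last}
\pi n-F=2\ell-\pi\ell^2\tau\le\frac1{\pi\tau}.
\end{equation}
The bound $F\le2\kappa+\pi/2$ now gives $W_n^{-2}\ge\pi^2(n-1)+4\ln2$. It
also shows that $L+M=2\ell\ge\pi n-F\to\infty$. Choose for each $n$ a measure
with $1/\tau\le W_n^{-2}+1/n$. Then (\ref{last}) and Proposition
\ref{pr:long} give
$$W_n^{-2}\ge\pi^2n-2\pi\kappa-o(1).$$

For the opposite bound, fix a chain $S_0$. Form a string from $S_0$, a
homogeneous piece of length $T$ and density one, and the dual chain $S_0^*$.
Its length and its mass both equal $\ell=L_0+M_0+T$. On the homogeneous piece
$f'=\omega g$ and $g'=-\omega f$, so $E$ is multiplied by $e^{-iT\omega}$.
Cut the string at the right end of this piece. The derivation of (\ref{cut})
applies, with $\theta_1+\theta_2=2\theta_0+Tx$ and
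$r_1r_2=r_0^2e^{2iT\omega}$. As in Lemma \ref{le:C}, it gives
$F=2J(S_0)+o(1)$ when $T\to\infty$.

On the other hand, (\ref{fan}) and (\ref{F}) imply
$F\le\pi(n+\ell^2W_n^2)-2\ell$. For large $n$ choose $T$ so that
$\ell=\pi n-2J(S_0)$. Then $\pi\ell^2W_n^2\ge\ell+o(1)$, that is,
$$W_n^{-2}\le\pi^2n-2\pi J(S_0)+o(1).$$
By Proposition \ref{pr:end}, $J(S_0)$ can be taken arbitrarily close to
$\kappa$. The theorem follows. \qed

\section{Linear compression and acquisition: some consequences}

\subsection{Dimension needed for a given accuracy}

Let $N(\e,\cH)$ be the least $n$ with $W_n\le\e$. The bounds (\ref{esy}) give
$N(\e,\cH)\asymp\e^{-2}$. Theorem \ref{th:asym} gives
$$N(\e,\cH)=\Bigl\lceil\frac1{\pi^2\e^2}+\frac12-\frac{4\ln2}{\pi^2}+o(1)\Bigr\rceil,
\qquad\e\to0 .$$
Uniform averaging over the jump point does not detect the constant here. For
Lebesgue measure $\lambda_k=\pi^{-2}(k-\frac12)^{-2}$, so that
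$1/\tau_n=\pi^2n+O(1/n)$.

\subsection{Linear acquisition}

Suppose, as in \cite[Theorem 4.1]{ESY}, that a step-function is recovered by
applying a linear operator to $n$ arbitrary measurements. The outputs lie in
a subspace of dimension at most $n$, so the worst-case error is at least
$W_n$. This error is attained by measuring the scalar products with the basis
of Theorem \ref{th:exact}. Thus (\ref{main}) gives the exact error of the
best such scheme.

\subsection{Open problems}

Our proof gives no rate for the remainder in Theorem \ref{th:asym}, and
leaves its sign undetermined.

\medskip

\noindent{\bf Problem 1.} Is the remainder $O(1/n)$?

\medskip

\noindent{\bf Problem 2.} Does the sequence $W_n^{-2}-\pi^2n$ decrease to its
limit $4\ln2-\pi^2/2$?

\end{document}
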